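# A Communication Threshold for Distributed Sparse Optimization under Restricted Isometry

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, to within one node, how many nodes can share the rows of a sparse least-squares problem before communication must grow linearly with the number $n$ of features. Suppose the solution has $s$ nonzeros and the matrix has restricted condition number $\kappa$ of order $K\ge 2s$, and let $M^*=K/((\kappa-1)s)$. If the rows are split arbitrarily among $M<M^*$ nodes, a greedy prox-linear method achieves stable recovery with $\tilde O(sM)$ broadcast bits, for fixed $\kappa$ and a fixed relative gap to $M^*$. If $M>M^*+1$, every randomized protocol needs $\Omega(n)$ bits for fixed $s,K,\kappa,M$, even without noise. For $K=2s$ the two conditions read $\delta_{2s}<1/(M+1)$ and $\delta_{2s}>1/M$. The same threshold holds for LASSO problems with an $s$-sparse solution and residual at most $\lambda\sqrt s$. Splitting the columns into aligned blocks does not move the threshold for recovery, whereas two nodes with unaligned entries can need $\Omega(n/K)$ bits for any fixed $\kappa>1$.**

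***Keywords*—sparse optimization, LASSO, distributed computing, communication complexity, restricted isometry, greedy coordinate descent**

## I. Introduction

Large sparse optimization problems are stored on many nodes, and adding nodes helps only until communication dominates the running time. Peng, Yan and Yin [1] described three ways to store the data matrix: by row blocks, by column blocks, and on a grid of blocks. They showed that two structures, a separable objective and nearly orthogonal data, lead to scalable algorithms. Their greedy method GRock is designed for column blocks. With row blocks they sum a full gradient over the nodes, so every node sends $n$ numbers per iteration even when the solution has only a few nonzeros. This paper asks whether near-orthogonality can remove that cost.

The answer depends sharply on the number $M$ of row blocks. Let $\delta_{2s}$ be the restricted isometry constant of the whole matrix, and assume nothing about individual blocks. If $\delta_{2s}<1/(M+1)$, the nodes can recover an $s$-sparse vector with communication polylogarithmic in $n$. If $\delta_{2s}>1/M$, the worst-case communication of every protocol is linear in $n$. For comparison, a single node needs only $\delta_{2s}<1/\sqrt2$ [2].

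We prove this for every order $K\ge2s$, with threshold $M^*=K/((\kappa-1)s)$. For fixed $\kappa$ we also find the cost of stable recovery up to logarithmic factors in two regimes, under the conditions in Section V. It is $sM$ below the threshold, and $nM/M^*$ once $M$ exceeds the threshold by a factor of order $\log^3 n$. Finally, [1] remarks that unaligned blocks cause extra communication. We show that for fixed $K$ the extra cost can be exponential, even with two nodes.

One existing approach to row blocks is distributed iterative hard thresholding. Patterson, Eldar and Keidar [3], [4] and Han, Niu and Eldar [5] combine it with distributed top-$k$ queries and report large savings in experiments. Statistical methods exchange $n$ numbers per node [6], [7]. Those with sublinear communication assume identically distributed rows and either enough samples on each node [8] or a cost polynomial in the inverse accuracy [9]. Our upper bound holds for every split of the rows, including splits in which no node can identify the solution. Its cost is polylogarithmic in the inverse accuracy.

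The closest lower bounds are those of Braverman, Garg, Ma, Nguyen and Woodruff [10]; see also [11]. They show that reaching the statistical minimax error under noise requires communication that does not shrink with the sparsity. Our threshold appears already for exact data and constant accuracy, and it is located by the isometry constant. Our recovery guarantee is in terms of the norm of the noise, and we do not claim the minimax rate.

Section II states the model, Section III gives the algorithm, and Sections IV and V give the lower bounds. All proofs are in the supplementary material at the end.

## II. Problem formulation and data distribution

Write $\|\cdot\|$ for the Euclidean norm. Let $2s\le K\le n$ and $\kappa>1$. We assume throughout that $A\in\mathbb R^{m\times n}$ satisfies

$$\|v\|^2\le\|Av\|^2\le\kappa\|v\|^2\qquad\text{whenever }\|v\|_0\le K.\tag{1}$$

Up to scaling, this is the restricted isometry property of order $K$ with constant $\delta=(\kappa-1)/(\kappa+1)$. Define

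$$\omega=\frac{\kappa-1}{K},\qquad M^*=\frac1{\omega s}=\frac{K}{(\kappa-1)s}.$$

For $K=2s$ we have $M^*=1/\delta-1$. We consider two problems, each with an accuracy $0<\varepsilon\le1/2$.

*Recovery with constant $C_0\ge1$.* Given $A$ and $b$, find $\hat x$ such that

$$\|\hat x-z\|\le C_0\|b-Az\|+\varepsilon\|b\|\qquad\text{for every $s$-sparse }z.\tag{2}$$

The problem is *noiseless* if $b=Az$ is promised for some such $z$.

*LASSO.* Given $\lambda>0$, suppose that $\lambda\|x\|_1+\frac12\|Ax-b\|^2$ has a minimizer $x^*$ with

$$\|x^*\|_0\le s,\qquad\|Ax^*-b\|\le\lambda\sqrt s.\tag{3}$$

Find $\hat x$ with $\|\hat x-x^*\|\le\varepsilon\lambda\sqrt s$.

We use the three scenarios of [1]:

a. Node $i\in\{1,\dots,M\}$ holds a row block $A_{(i)}$ and the matching part $b_i$ of $b$.

b. Each of $N$ nodes holds a column block and $b$.

c. Each node of an $M\times N$ grid holds the intersection of row block $i$ with a column block, together with $b_i$.

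Nodes communicate by posting bits on a board that all can read. They share random bits, and the output must be determined by the board and those bits. A protocol must succeed with probability at least $2/3$ on every admissible input. Its cost is the maximum total number of bits posted. Our lower bounds allow unlimited rounds and local computation. Our upper bounds use polynomial local work, and they hold on point-to-point links after multiplication by the number of nodes.

The entries of $A$ and $b$ are $B$-bit integer multiples of a public unit. The notation $\tilde O$ hides factors polynomial in $\kappa$, $B$, $\log(mn/\varepsilon)$ and the inverse of the gap $\gamma$ introduced below. For LASSO it also hides powers of $\log(2+\|b\|/\lambda)$.

## III. Below the threshold: a greedy method for row blocks

Fix $0<\gamma\le1/2$, assume $M^*\ge2(1-\gamma)^{-4}$, and set $Y=\sqrt s/(1-\gamma)$. Then

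$$Y\sqrt{2\omega}\le1-\gamma,\qquad\text{and}\qquad Y\sqrt{M\omega}\le1-\gamma\ \text{ if }\ M\le(1-\gamma)^4M^*.\tag{4}$$

Every $M$ with $2\le M<M^*$ meets these conditions for some $\gamma$. Let

$$\|v\|_\omega^2=\kappa\|v\|^2+\omega\|v\|_1^2,$$

and let $\operatorname{shrink}(v,\theta)$ denote soft-thresholding at level $\theta$. The first lemma extends (1) to all vectors by Maurey's sampling argument, as in [12].

**Lemma III.1.** *For all $v\in\mathbb R^n$, $y\in\mathbb R^m$ and index sets $S,T$ with $|S|\le s$,*

$$\|v\|^2-2\omega\|v_{S^c}\|_1^2\le\|Av\|^2\le\|v\|_\omega^2,\tag{5}$$

$$\big\|\operatorname{shrink}(A^Ty,\sqrt\omega\|y\|)\big\|^2\le\kappa\|y\|^2,\qquad\|(A^Ty)_T\|^2\le(\kappa+\omega|T|)\|y\|^2.\tag{6}$$

### A. A thresholded reduce operation

Let $r=Ax-b$. The gradient $g=A^Tr$ is the sum of the local gradients $g^i=A_{(i)}^Tr_i$. By (6), each $g^i$ is a background of height $\sqrt\omega\|r_i\|$ plus an excess of small Euclidean norm. The $M$ backgrounds add up to at most $\sqrt{M\omega}\|r\|$. In the noiseless case, the largest entry of $g$ is about $\|r\|/\sqrt s$ or more. These two levels meet at $M=M^*$.

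Below that point, every large entry of $g$ must appear in the excess of some node. Algorithm 1 uses this fact to collect candidates, in the spirit of threshold methods for top-$k$ queries [13]. It then filters them by CountSketch [14], which has also been applied to gradients [15].

---

**Algorithm 1** Thresholded reduce at level $\tau$, with parameters $\Lambda\ge1$ and $Q=7\kappa\Lambda Y^2/\gamma^2$

1. Node $i$ computes $h^i=\operatorname{shrink}(g^i,\sqrt\omega\|r_i\|)$.
2. It posts each index $j$ independently with probability $\min\{1,M\Lambda(h^i_j)^2/(\gamma\tau)^2\}$. Let $T$ be the set of posted indices.
3. Draw $\lceil4\Lambda\rceil$ independent shared hashes of $T$ into $\lceil128Q\rceil$ buckets, with random signs. Node $i$ posts the signed bucket sums of $g^i_T$.
4. Add these sums over the nodes. Let $\hat g_j$ be the median, over the hashes, of the sign of $j$ times the total in its bucket.
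5. Return $W=\{j\in T:|\hat g_j|>3\tau/4\}$.

---

The *dense variant* skips steps 1 and 2 and uses $T=\{1,\dots,n\}$ and $Q=(\kappa+\omega n)Y^2$.

**Lemma III.2.** *Suppose $\|r\|\le Y\tau$. Run Algorithm 1 with $M\le(1-\gamma)^4M^*$, or its dense variant with any $M$. With probability at least $1-3ne^{-\Lambda}$, it posts $O(MQ\Lambda)$ numbers, $|W|\le4Q$, and $W$ contains every $j$ with $|g_j|>\tau$.*

### B. The greedy iteration

We need an iteration that never uses the small entries of the gradient. Algorithm 2 takes the step

$$\min_x\ \|x\|_1+\frac1\tau\Big(\langle g,x-x^k\rangle+\frac12\|x-x^k\|_\omega^2\Big).\tag{7}$$

The squared $\ell_1$ term, used earlier in [16], makes this step greedy. A coordinate moves only if it violates its optimality condition by more than $\omega\|x-x^k\|_1$. Thus the step itself chooses how many coordinates to update in parallel.

The level $\tau$ is tied to the residual, as in the scaled LASSO [17], so Lemma III.2 always applies. A floor $\lambda_k$ decreases by continuation [18].

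---

**Algorithm 2** Greedy prox-linear method for scenario a

1. Set $x^0=0$, $\lambda_0=\max\{\lambda,\|b\|/Y\}$ and $\zeta=10^{-6}\varepsilon^2\gamma^8\lambda s/\kappa$.
2. **for** $k=0,1,\dots$ **do**
3. &emsp;Node $i$ computes $r_i=A_{(i)}x^k-b_i$ and posts $\|r_i\|^2$. Set $\tau=\max\{\lambda_k,\|r\|/Y\}$.
4. &emsp;Obtain $W$ from Algorithm 1, and set $U=W\cup\operatorname{supp}(x^k)$.
5. &emsp;Node $i$ posts $g^i_U$.
6. &emsp;All nodes compute the same $x^{k+1}$, which solves (7) over vectors supported on $U$ to within $\zeta$.
7. &emsp;Set $\lambda_{k+1}=\max\{\lambda,(1-\gamma^2/(512\kappa))\lambda_k\}$.
8. **end for**

---

For the recovery problem we take $\lambda=\varepsilon\gamma\|b\|/(16Y)$. Convergence rests on the following sharpness property; the link between sharpness and linear rates in sparse recovery is studied in [19].

**Lemma III.3.** *If $z$ is $s$-sparse and $c=\gamma/(2\sqrt\kappa)$, then for all $x$,*

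$$\|x\|_1-\|z\|_1+Y\|A(x-z)\|\ge cY\|x-z\|_\omega.$$

**Theorem III.4.** *Let $M^*\ge2(1-\gamma)^{-4}$. Algorithm 2 solves recovery with $C_0=8/\gamma$ in $O(\kappa\gamma^{-2}\log\frac1{\gamma\varepsilon})$ iterations. It solves LASSO under (3) in $O(\kappa\gamma^{-4}\log\frac{2+\|b\|/\lambda}{\gamma\varepsilon})$ iterations. For either problem in scenario a, its cost is*

- *$\tilde O(sM)$ bits if $M\le(1-\gamma)^4M^*$;*
- *$\tilde O(sM+nM/M^*)$ bits for every $M$, using the dense variant.*

### C. Column blocks and grids

The number of column blocks does not enter the threshold. Scenario b is the case $M=1$ of the next statement.

**Corollary III.5.** *Let $\max\{M,2\}\le(1-\gamma)^4M^*$. In scenario c, both problems can be solved with $\tilde O(sMN+mN)$ bits. Recovery with $C_0=20/\gamma$ can also be solved with $\tilde O\big(MNK(1+(\kappa-1)^{-2})\big)$ bits.*

## IV. Above the threshold: lower bounds

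In Sections IV and V we take $\varepsilon\le1/(10\sqrt\kappa)$. The hard instances have polynomially many rows and entries of logarithmic length.

### A. One node too many

Our instances give each node many decoys, which are sparse vectors that satisfy all of that node's equations. The decoys are nearly orthogonal to $b$ in the full system, and they raise the upper constant in (1) by about $K/(s(M-1))$. They therefore fit inside (1) as soon as $M>M^*+1$.

**Theorem IV.1.** *Let $M>M^*+1$, so that $\Delta=\kappa-1-K/(s(M-1))>0$, and let $n\ge5s$. In scenario a or c, every protocol for noiseless recovery costs*

$$\Omega\!\left(\frac{n}{sM\big(M+\kappa\sqrt{K/s}/\Delta\big)^2}\right)$$

*bits. The same bound holds for LASSO under (3) with $\lambda=1/2$.*

Theorems III.4 and IV.1 together give the threshold. Fix $s,K,\kappa,\varepsilon$ and $M\ge2$, and let $n$ grow with $B+\log m=O(\log n)$. The cost of recovery is polylogarithmic in $n$ if $M<M^*$, and it is $\Omega(n)$ if $M>M^*+1$.

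### B. Blocks must be aligned

If the entries are not divided along a grid, no degree of near-orthogonality gives a cost independent of $n$.

**Theorem IV.2.** *For all $\kappa>1$, $K\ge2$ and $n\ge\max\{K,5\}$, there is a fixed public assignment of the entries of $A$ to two nodes with the following property. Noiseless recovery costs $\Omega(\delta^2n/K)$ bits, even if $s=1$ and both nodes know $b$.*

## V. Complexity Analysis

The next two theorems match the two bounds of Theorem III.4.

**Theorem V.1.** *If $M\ge12\delta^{-3/2}$ and $n\ge sM^2$, then noiseless recovery in scenario a costs $\Omega(\delta^3sM)$ bits, for every $K$.*

**Theorem V.2.** *For each $\kappa$ and $C_0$ there are constants $C',c'>0$ such that the following holds. If $n\ge5s$ and $C'M^*\ln^3n\le M\le K$, then recovery with constant $C_0$ in scenario a costs at least $c'nM/(M^*\ln^3n)$ bits. The hard instances are rounded Gaussian matrices with $O(K\log n)$ rows and Gaussian noise.*

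Table I collects the results. When $K=2s$ and $\kappa<2$ is fixed, $N$ column blocks cost $\tilde O(sN)$ bits. Row blocks in the range of Theorem V.2 cost $\tilde\Theta(nM)$ bits, so there the full-gradient sum of [1] cannot be improved by more than logarithmic factors.

TABLE I: cost of recovery for fixed $\kappa$ and $\gamma$, with $M^*\ge2(1-\gamma)^{-4}$, $C_0=20/\gamma$ and $n\ge5s$

| distribution | range | bits |
|---|---|---|
| rows | $12\delta^{-3/2}\le M\le(1-\gamma)^4M^*$, $n\ge sM^2$ | $\tilde\Theta(sM)$ |
| rows or grid | $M>M^*+1$, with $s,K,M$ fixed | $\Omega(n)$ |
| rows | $C'M^*\ln^3n\le M\le K$ | $\tilde\Theta(nM/M^*)$ |
| columns | any $N$ | $\tilde O(NK)$ |
| grid | $M\le(1-\gamma)^4M^*$, any $N$ | $\tilde O(MNK)$ |
| unaligned | two nodes | $\Omega(n/K)$ |

## VI. Conclusion

Under restricted isometry, the number of row blocks that admits communication polylogarithmic in $n$ is $K/((\kappa-1)s)$ to within one node. A greedy prox-linear method works all the way up to this limit. We have not decided the integers in $[M^*,M^*+1]$. Between $M^*+1$ and order $M^*\log^3n$, our bounds agree in $n$ up to logarithms but not in the other parameters. The results concern the square loss, and other losses remain open.

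## Supplementary material

### A. Proofs of Lemmas III.1–III.3

*Proof of Lemma III.1.* Let $G=A^TA-I$, so that $0\le v^TGv\le(\kappa-1)\|v\|^2$ on $K$-sparse vectors. For $u\ne0$, let $\xi$ equal $\|u\|_1\operatorname{sign}(u_j)e_j$ with probability $|u_j|/\|u\|_1$. Let $\xi'$ be an independent copy. The vector $\xi-\xi'$ is 2-sparse with squared norm at most $2\|u\|_1^2$, so

$$V:=\mathbb E\,\xi^TG\xi-u^TGu=\tfrac12\mathbb E(\xi-\xi')^TG(\xi-\xi')\in[0,(\kappa-1)\|u\|_1^2].$$

If $\bar\xi$ is the mean of $q$ independent copies and $p$ is a fixed vector, then

$$\mathbb E(p+\bar\xi)^TG(p+\bar\xi)=(p+u)^TG(p+u)+V/q.$$

Taking $p=0$, $u=v$ and $q=K$ gives

$$v^TGv\le(\kappa-1)\mathbb E\|\bar\xi\|^2\le(\kappa-1)(\|v\|^2+\|v\|_1^2/K).$$

Taking $p=v_S$, $u=v_{S^c}$ and $q=K-s\ge K/2$ gives $v^TGv\ge-2\omega\|v_{S^c}\|_1^2$. The case $u=0$ is immediate. This proves (5).

For $v=\operatorname{shrink}(A^Ty,\sqrt\omega\|y\|)$, we have

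$$\|v\|^2+\sqrt\omega\|y\|\|v\|_1=\langle Av,y\rangle\le(\sqrt\kappa\|v\|+\sqrt\omega\|v\|_1)\|y\|.$$

For $v=(A^Ty)_T$, we have $\|v\|^2=\langle Av,y\rangle\le\sqrt{\kappa+\omega|T|}\,\|v\|\|y\|$. These two inequalities give (6). ∎

*Proof of Lemma III.2.* Apply (6) to each $r_i$, padded with zeros. This gives $\sum_i\|h^i\|^2\le\kappa Y^2\tau^2$. If $|g_j|>\tau$, then by (4),

$$\sum_i|h^i_j|>\tau-\sqrt\omega\sum_i\|r_i\|\ge\tau-\sqrt{M\omega}\,Y\tau\ge\gamma\tau.$$

Hence $\sum_i(h^i_j)^2\ge(\gamma\tau)^2/M$, and $j$ is missed in step 2 with probability at most $e^{-\Lambda}$.

The expected number of posted indices is at most $\mu=M\Lambda\kappa Y^2/\gamma^2$, and $\mu\ge\Lambda$. By Chernoff's bound, the number exceeds $6\mu$ with probability at most $e^{-\Lambda}$. Otherwise $\omega|T|\le6\kappa\Lambda/\gamma^2$ by (4), and (6) gives $\|g_T\|^2\le Q\tau^2$. The last inequality also holds in the dense variant.

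Each hash gives an unbiased estimate of $g_j$ with variance at most $\tau^2/128$. Its error exceeds $\tau/4$ with probability at most $1/8$. By Hoeffding's inequality, $|\hat g_j-g_j|>\tau/4$ with probability at most $e^{-\Lambda}$.

Outside all these exceptional events, $W$ contains every $j$ with $|g_j|>\tau$, and only indices with $|g_j|>\tau/2$. Thus $|W|\le4Q$. The count of posted numbers follows from $6\mu\le MQ$. ∎

*Proof of Lemma III.3.* Let $e=x-z$, $S=\operatorname{supp}z$ and $h=\|e_{S^c}\|_1$. Then

$$\|x\|_1-\|z\|_1\ge h-\sqrt s\|e\|=h-(1-\gamma)Y\|e\|.$$

By (5) and (4), $Y\|Ae\|\ge Y\|e\|-(1-\gamma)h$. The sum of these two lower bounds is $\gamma(h+Y\|e\|)$. Since $\omega s\le1$ and $\sqrt\omega\le1/Y$,

$$Y\|e\|_\omega\le Y\sqrt\kappa\|e\|+Y\sqrt\omega(\sqrt s\|e\|+h)\le2\sqrt\kappa(Y\|e\|+h).\qquad∎$$

### B. Proofs of Theorem III.4 and Corollary III.5

We may assume $b\ne0$ and $\lambda<\sqrt\kappa\|b\|$, since otherwise $0$ is the answer. Let $k_{\max}$ be the number of iterations and take $\Lambda=\ln(30nk_{\max})$. With probability at least $0.9$, every call of Algorithm 1 succeeds. We work on this event; the protocol aborts if it exceeds its budget.

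If $j\notin U$, then $x^k_j=0$ and $|g_j|\le\tau$, so setting $x_j=0$ does not increase (7). Therefore $x^{k+1}$ solves (7) over all of $\mathbb R^n$ to within $\zeta$.

*One step.* Define

$$H_\lambda(r)=\min_{\tau\ge\lambda}\Big(\frac{\|r\|^2}{2\tau}+\frac{\tau Y^2}2\Big)=\max_{\|y\|\le Y}\Big(\langle y,r\rangle-\frac\lambda2\|y\|^2\Big)+\frac{\lambda Y^2}2,$$

and $\Phi_\lambda(x)=\|x\|_1+H_\lambda(Ax-b)$. The minimum is attained at $\tau=\max\{\lambda,\|r\|/Y\}$. The function $H_\lambda$ is convex and $Y$-Lipschitz, with gradient $r/\tau$. It is nondecreasing in $\lambda$ and satisfies

$$Y\|r\|\le H_\lambda(r)\le Y\|r\|+\lambda Y^2/2.$$

Add the constant $H_{\lambda_k}(Ax^k-b)$ to the objective in (7). By (5), the result is at least $\Phi_{\lambda_k}(x)$. By convexity, it is at most $\Phi_{\lambda_k}(x)+\|x-x^k\|_\omega^2/(2\lambda_k)$. Comparing with the point $x^k+\alpha(z-x^k)$ gives, for all $z$ and $\alpha\in[0,1]$,

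$$\Phi_{\lambda_k}(x^{k+1})\le(1-\alpha)\Phi_{\lambda_k}(x^k)+\alpha\Phi_{\lambda_k}(z)+\frac{\alpha^2}{2\lambda_k}\|x^k-z\|_\omega^2+\zeta.\tag{8}$$

*Recovery.* Fix any $s$-sparse $z$, let $w=b-Az$, and put

$$E_k=\Phi_{\lambda_k}(x^k)-\|z\|_1+Y\|w\|.$$

Lemma III.3 gives $E_k\ge cY\|x^k-z\|_\omega$. We also have $E_0\le\lambda_0Y^2+Y\|w\|$.

Suppose that $\|w\|\le\lambda_kY$ and $E_k\le4\lambda_kY^2$. Take $\alpha=c^2/16=\gamma^2/(64\kappa)$ in (8). Since $\zeta\le\alpha\lambda_kY^2/2$,

$$E_{k+1}\le\lambda_kY^2\Big(4(1-\alpha)+\frac52\alpha+\frac{8\alpha^2}{c^2}+\frac\alpha2\Big)=4\Big(1-\frac\alpha8\Big)\lambda_kY^2\le4\lambda_{k+1}Y^2.\tag{9}$$

Once $\lambda_kY<\|w\|$, use (8) with $\alpha=0$ instead, which gives $E_{k+1}\le E_k+\zeta$. Hence $E_k\le4Y\max\{\lambda_kY,\|w\|\}+k\zeta$ for all $k$, and

$$\|x^k-z\|\le\frac{2E_k}{\gamma Y}\le\frac8\gamma\max\{\lambda_kY,\|w\|\}+\frac{2k\zeta}{\gamma Y}.$$

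We reach $\lambda_k=\lambda$ within $\lceil512\kappa\gamma^{-2}\ln(16/(\gamma\varepsilon))\rceil$ iterations. At that point $k\zeta\le4\lambda Y^2$, and (2) follows with $C_0=8/\gamma$.

*LASSO.* Take $z=x^*$ and let $r^*=Ax^*-b$. By (3), $\|r^*\|\le(1-\gamma)\lambda Y$, so (9) applies at every iteration. After $O(\kappa\gamma^{-2}\log(2+\|b\|/\lambda))$ iterations we have $\lambda_k=\lambda$. From then on,

$$D_k:=\Phi_\lambda(x^k)-\Phi_\lambda(x^*)\le E_k\le4\lambda Y^2.$$

Let $e=x^k-x^*$. The optimality of $x^*$ gives

$$D_k\ge H_\lambda(r^*+Ae)-H_\lambda(r^*)-\langle r^*,Ae\rangle/\lambda\ge0.$$

If $Ae\ne0$, insert $y=r^*/\lambda+tAe/\|Ae\|$ with $t=\min\{\|Ae\|/\lambda,\gamma Y\}$ in the maximum that defines $H_\lambda$. This yields $D_k\ge t\|Ae\|/2$. Since $D_k/Y\le2\sqrt{\lambda D_k}$, it follows that $\|Ae\|\le(4/\gamma)\sqrt{\lambda D_k}$.

The Lipschitz property gives $\|x^k\|_1-\|x^*\|_1\le D_k+Y\|Ae\|$. By Lemma III.3,

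$$c\|e\|_\omega\le D_k/Y+2\|Ae\|\le(9/\gamma)\sqrt{\lambda D_k}.$$

Thus $\|e\|_\omega^2\le\lambda D_k/\alpha'$, where $\alpha'=\gamma^4/(324\kappa)$. Using (8) with $\alpha'$, we obtain

$$D_{k+1}\le(1-\alpha'/2)D_k+\zeta.$$

After $O(\kappa\gamma^{-4}\log\frac1{\gamma\varepsilon})$ further iterations, $\|e\|^2\le324\lambda D_k/\gamma^4\le\varepsilon^2\lambda^2s$.

*Cost.* The support grows by at most $4Q$ per iteration. The protocol therefore posts $O(MQk_{\max}(\Lambda+k_{\max}))$ numbers. Here $Q=\tilde O(s)$, or $Q=\tilde O(s+n/M^*)$ in the dense variant.

It remains to bound their length. Put $L=B+\log(mn\kappa(2+\|b\|/\lambda)/(\gamma\varepsilon))$. By (1), the public unit lies between $2^{-B}m^{-1/2}$ and $\sqrt\kappa$. Hence $\|b\|$, $\lambda$, $\zeta$ and their reciprocals are at most $2^{O(L)}$.

By (8) with $\alpha=0$, the iterates and the exact minimizers of (7) have $\ell_1$ norm at most $\lambda_0Y^2+k_{\max}\zeta$. Rounding to multiples of $2^{-O(L)}$ therefore meets the tolerance $\zeta$. Every posted number is then an $O(L)$-bit integer multiple of a public unit. ∎

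*Proof of Corollary III.5.* In each iteration, every node posts the product of its block with its part of $x^k$. This takes $mN$ numbers, and $b$ is posted once. Each node can then compute its part of $g^i$ and run Algorithm 1 on it. The number of bucket sums grows by a factor $N$, which gives the first bound.

For the second bound we use the following fact [20, Thm. 4.6.1]. Let $\Psi$ have $m'$ rows and independent standard Gaussian or random sign entries, divided by $\sqrt{m'}$. If $m'\ge C\beta^{-2}(d+\log(2/p))$, then with probability at least $1-p$, $\Psi$ preserves squared norms on a given $d$-dimensional subspace within a factor $1\pm\beta$.

Take $\beta=\gamma(\kappa-1)/(4\kappa)$ and $m'=O(\beta^{-2}K\log(nM))$. Multiply row block $i$ by a shared sign matrix $\Psi_i$. With probability at least $0.99$, for every $i$, $\Psi_i$ preserves every subspace spanned by $b_i$ and $K$ columns of $A_{(i)}$.

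After rescaling, (1) holds with $\kappa'=\kappa(1+\beta)/(1-\beta)$, and $\kappa'-1\le(1+\gamma)(\kappa-1)$. The hypothesis of the corollary then holds with $\gamma/2$ in place of $\gamma$. The norms $\|b\|$ and $\|b-Az\|$, for $s$-sparse $z$, grow by at most a factor $5/4$. Apply the first bound with $m=Mm'$ and accuracy $\varepsilon/2$. ∎

### C. Tools for the lower bounds

We use the information method of [21]. For probability laws $P,P'$ let $d(P,P')=\|\sqrt P-\sqrt{P'}\|^2$. This function is jointly convex, and $\sqrt d$ is a metric that dominates total variation. Also, $d$ is at most the Kullback–Leibler divergence. Consequently, if a uniform bit selects the law $P$ or $P'$ of $\Pi$, its mutual information with $\Pi$ is at least $d(P,P')/4$ nats.

Each argument uses one input distribution, so we may fix the random bits of the protocol. Let $\Pi$ be the transcript and $|\Pi|$ the cost. Suppose the nodes' inputs are independent and the law of input $i$ depends only on a parameter $p_i$. Then the transcript law has the product form

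$$P_p(\pi)=\prod_iq_i(p_i,\pi).$$

Part (a) of the next lemma is due to Jayram [22], and part (b) is from [21]. We include the short proofs.

**Lemma S.1.** *For laws of product form:*

*(a) $d(P_{\mathbf 0},P_{\mathbf 1})\le4\sum_id(P_{\mathbf 0},P_{e_i})$.*

*(b) If $p_i=1$, then $d(P_{\mathbf 0},P_{e_i})\le2d(P_{\mathbf 0},P_p)$.*

*Proof.* (a) Add silent nodes until $M$ is a power of two. For a set $U$ of nodes, let $\varphi_U=\sqrt{P_{\mathbf 1_U}}-\sqrt{P_{\mathbf 0}}$. The product form gives $\|\varphi_U-\varphi_{U'}\|^2=\|\varphi_{U\cup U'}\|^2$ for disjoint $U,U'$.

Let $a_l$ be the mean of $\|\varphi_U\|^2$ over sets of size $l$. Partition the nodes randomly into $t=M/l$ sets $U_1,\dots,U_t$ of size $l$. The inequality

$$\sum_{i<j}\|\varphi_{U_i}-\varphi_{U_j}\|^2\le t\sum_i\|\varphi_{U_i}\|^2$$

gives $a_{2l}\le2a_l\,t/(t-1)$. Hence $a_M\le Ma_1\prod_{k\ge1}(1-2^{-k})^{-1}\le4Ma_1$.

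(b) Let $p'$ be $p$ with entry $i$ set to $0$. The product form and the inequality between arithmetic and geometric means give

$$2\sqrt{P_{\mathbf 0}P_p}\le\sqrt{P_{\mathbf 0}P_{e_i}}+\sqrt{P_{p'}P_p}.$$

Sum over transcripts and bound the last sum by $1$. ∎

Our instances have $q$ groups, each with $n'\ge5$ *slots*. In group $l$ one slot $J_l$ is *planted*, independently and uniformly. We say that a protocol *finds* $J$ if its transcript yields guesses $\hat J_l$ with $\frac1q\sum_l\Pr(\hat J_l=J_l)\ge\frac12$. Let $P^{l,j}$ be the transcript law given $J_l=j$.

**Lemma S.2.** *Suppose the protocol finds $J$. For any laws $P^{l,\{j,j'\}}$ indexed by unordered pairs, the average of $d(P^{l,j},P^{l,\{j,j'\}})$ over $l$ and ordered pairs $j\ne j'$ is at least $1/64$.*

*Proof.* Consider the event $\hat J_l=j$. It shows that the average total variation between $P^{l,j}$ and $P^{l,j'}$ is at least $\frac12-\frac1{n'-1}\ge\frac14$. So the average of $d(P^{l,j},P^{l,j'})$ is at least $1/16$. The triangle inequality and symmetry bound this average by four times the one in the statement. ∎

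In the discrete constructions, each slot holds a *pattern* $p\in[-1,1]^M$, and node $i$ sees $p_i$. Planted slots hold $\mathbf 1$. For each $i$ we fix a path of $\ell$ edges from $\mathbf 0$ to a pattern $u_i$ whose $i$th entry is $1$. Each edge changes exactly one entry. Every unplanted slot independently chooses one of these $M\ell$ edges uniformly, and then one of its two endpoints uniformly.

**Lemma S.3.** *A protocol that finds $J$ under this distribution costs $\Omega(qn'/(M\ell^2))$ bits.*

*Proof.* Fix $l$ and $j\ne j'$. Condition on $J_l=j$, on the other planted positions, and on the edges of all unplanted slots except $(l,j')$. Each remaining random endpoint affects only one node. Thus the transcript laws $P_p$ obtained by putting pattern $p$ in slot $(l,j')$ have product form.

Let $d_i$ be the mean of $d(P_p,P_{p'})$ over the edges $\{p,p'\}$ of path $i$, and let $\bar d$ be the mean of the $d_i$. Every vertex $p$ of path $i$ satisfies $d(P_{\mathbf 0},P_p)\le\ell^2d_i$. Lemma S.1 therefore gives $d(P_{\mathbf 0},P_{\mathbf 1})\le8M\ell^2\bar d$. The mixture $\bar P$ over a random unplanted pattern satisfies $d(P_{\mathbf 0},\bar P)\le\ell^2\bar d$. Hence

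$$d(\bar P,P_{\mathbf 1})\le18M\ell^2\bar d.$$

Let $P^{l,\{j,j'\}}$ be the transcript law when both slots hold $\mathbf 1$. Averaging over the conditioning gives

$$d(P^{l,j},P^{l,\{j,j'\}})\le72M\ell^2I_{l,j,j'}.$$

Here $I_{l,j,j'}$ is the mutual information between slot $(l,j')$ and $\Pi$, given $J_l=j$, the other planted positions and all edges.

Given $J$ and the edges, the unplanted slots are independent. Their informations therefore sum to at most $|\Pi|$, and the average of $I_{l,j,j'}$ is at most $|\Pi|/(q(n'-1))$. Apply Lemma S.2. ∎

We use the following paths twice. Let $u_i$ have entry $1$ at $i$ and $-1/(M-1)$ elsewhere. In each of $R$ rounds, add $u_i/R$ one entry at a time, starting with entry $i$. Then $\ell=MR$, and every pattern $p$ on these paths, with mean entry $\bar p$, satisfies

$$0\le\bar p\le1/\ell,\qquad\|p\|^2/M\le1/(M-1).\tag{10}$$

In the next three proofs, each row of $[A\ b]$ is, before a final public rescaling, an integer vector times the square root of a rational weight. The weights have a common, polynomially bounded denominator. Writing each numerator as a sum of four squares replaces the row by four integer multiples of that vector, up to a common unit. This changes neither $\|Av\|$ nor $\|Av-b\|$, and it gives entries of logarithmic length.

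### D. Proofs of Theorems IV.1, IV.2 and V.1

*Proof of Theorem IV.1.* Merging the nodes of a grid row can only lower the cost, so we consider scenario a. Take $q=1$ and $n'=\lfloor n/s\rfloor$. Assign disjoint sets $C_j$ of $s$ columns to the slots, and write $y_j=\langle v,\mathbf 1_{C_j}\rangle/\sqrt s$. Use the paths in (10), and let $p_j=(p_{ij})_i$ be the pattern of slot $j$. Node $i$ holds the equations

$$\frac1{\sqrt M}\sum_jp_{ij}y_j=\sqrt{\frac sM},\qquad\sqrt{\frac{1-p_{ij}}M}\;y_j=0\quad(1\le j\le n').$$

Node 1 also holds the rows of the orthogonal projector onto the complement of the span of the vectors $\mathbf 1_{C_j}$, with right-hand side $0$. The vector $z=\mathbf 1_{C_J}$ satisfies all these equations. Since $p_J=\mathbf 1$,

$$\|Av\|^2-\|v\|^2=-\sum_{j\ne J}\bar p_jy_j^2+2y_J\sum_{j\ne J}\bar p_jy_j+\frac1M\Big\|\sum_{j\ne J}p_jy_j\Big\|^2.\tag{11}$$

Let $t=K/s$. For a $K$-sparse unit vector $v$, we have $\|y\|\le1$ and $\|y\|_1\le\sqrt t$. By (10), the first two terms of (11) have total absolute value at most $\eta=3\sqrt t/\ell$. The third lies in $[0,t/(M-1)]$.

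Choose the least $R$ with $\ell\ge6\kappa\sqrt t/\Delta$. Then $\eta\le\Delta/(2\kappa)<1/2$, and

$$\frac{1+\eta+t/(M-1)}{1-\eta}\le\kappa.$$

Multiplying $A$ and $b$ by $\rho=(1-\eta)^{-1/2}$ gives (1).

Different values of $J$ give solutions at distance $\sqrt{2s}$, while (2) allows an error of at most $\sqrt s/10$. So a recovery protocol finds $J$. Lemma S.3, with $\ell\le M+6\kappa\sqrt t/\Delta$, gives the bound.

For LASSO, (11) shows that

$$A^TAz=\rho^2\Big(z+\sum_{j\ne J}\bar p_j\mathbf 1_{C_j}\Big),\qquad0\le\bar p_j<1.$$

Hence $x^*=(1-\lambda/\rho^2)z$ satisfies the optimality conditions, strictly off its support, and is the unique minimizer. Its residual has norm $\lambda\sqrt s/\rho$, so (3) holds. For $\lambda=1/2$, different values of $J$ give minimizers at distance at least $\sqrt{s/2}$. A LASSO protocol therefore also finds $J$. ∎

*Proof of Theorem IV.2.* Take $q=1$, $n'=n$ and $M=2$, with the paths in (10). Let $h_1,\dots,h_n$ be distinct nonconstant columns of a Sylvester–Hadamard matrix of order $m_0\le2n$.

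In the first $m_0$ rows, entry $(k,j)$ belongs to node 1 if $h_j(k)=1$ and to node 2 otherwise. Its value is $p_{ij}/\sqrt{m_0}$, where $i$ is the owner. The right-hand sides of these rows are $1/\sqrt{m_0}$. Node $i$ also holds the equations $\sqrt{(1-p_{ij}^2)/2}\;v_j=0$ for all $j$. Then $b$ is public and equals $Ae_J$.

The top part of column $j$ is $\big(\bar p_j\mathbf 1+\frac12(p_{1j}-p_{2j})h_j\big)/\sqrt{m_0}$. By orthogonality,

$$\|Av\|^2-\|v\|^2=2v_J\sigma+\sigma^2-\sum_{j\ne J}\bar p_j^2v_j^2,\qquad\sigma=\sum_{j\ne J}\bar p_jv_j.$$

For a $K$-sparse unit vector, $|\sigma|\le\sqrt K/\ell$. Choose the least even $\ell\ge3\sqrt K/\delta$. The right side then has absolute value at most $\delta$, so (1) holds after rescaling. A recovery protocol finds $J$, and Lemma S.3 gives $\Omega(n/\ell^2)=\Omega(\delta^2n/K)$. ∎

*Proof of Theorem V.1.* Let $\theta=\delta/3$, $q=s$ and $n'=\lfloor\theta^3M^2\rfloor\ge5$. Use the one-edge paths from $\mathbf 0$ to $e_i$. Each slot is one column, and the matrix is block diagonal over the groups. Leftover columns receive identity rows with right-hand side $0$.

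Within a group, node $i$ holds the equations $\sqrt{(1-p_{ij})/M}\,v_j=0$. If it sees at most $1+n'/(\theta M)$ ones in that group, it also holds

$$M^{-1/2}\sum_jp_{ij}v_j=M^{-1/2}.$$

Let $I$ be the set of these nodes. The unplanted slots contain fewer than $n'$ ones in total, so $|I|\ge(1-\theta)M$. Put $\sigma_i=\sum_{j\ne J}p_{ij}v_j$. These sums involve disjoint slots, which gives

$$\frac1M\sum_{i\in I}\sigma_i^2\le\frac{n'}{\theta M^2}\|v\|^2\le\theta^2\|v\|^2.$$

Since $\bar p_j\le1/M\le\theta$ for $j\ne J$,

$$\|Av\|^2=\sum_{j\ne J}(1-\bar p_j)v_j^2+\frac1M\sum_{i\in I}(v_J+\sigma_i)^2\in[1-3\theta,\,1+3\theta]\cdot\|v\|^2.$$

After rescaling, (1) holds for every $K$.

The indicator $z$ of the planted slots solves the system, and (2) gives $\|\hat x-z\|\le\sqrt s/10$. Guess the position of the largest entry of $\hat x$ in each group. Each wrong guess contributes at least $1/2$ to $\|\hat x-z\|^2$, so the protocol finds $J$. Lemma S.3 gives $\Omega(sn'/M)=\Omega(\delta^3sM)$. ∎

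### E. Proof of Theorem V.2

Constants in this proof may depend on $\kappa$ and $C_0$. The information inequality (12) below is a truncated form of the distributed data processing inequality of [10].

*The instance.* Take $q=s$ groups of $n'=\lfloor n/s\rfloor$ columns, and let $z$ indicate the planted columns. Each node has $m_0=\lceil CK\ln n/M\rceil$ rows, with $C$ large. Since $M\le K$, we have $m_0=O(K\ln n/M)$. Let $A$ have independent standard Gaussian entries, and let

$$b=Az+w,\qquad w\sim N(0,\nu I),\qquad\nu=\frac{s}{400\,C_0^2\kappa}.$$

The nodes multiply their data by $(m(1-\delta))^{-1/2}$ and round to $O(\log n)$ bits. By the fact quoted in the proof of Corollary III.5 and a union bound, the following hold with probability at least $0.98$: the rounded matrix satisfies (1), and the right side of (2) is at most $\sqrt s/4$. Guessing the largest entry in each group then finds $J$. From now on we work with the unscaled data.

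*A product form.* Fix $l$ and $j\ne j'$. Condition on $J_l=j$, on the other planted positions, and on $f=a_j+w$, where $a_j$ is column $j$ of group $l$. The vector $f$ is independent of $J$.

With $\varrho=1/(1+\nu)$, the conditional law of $a_j$ is $N(\varrho f,(1-\varrho)I)$. The other columns remain independent and standard, and $b$ is $f$ plus the other planted columns. The nodes' inputs are therefore conditionally independent.

Let $X_i$ be node $i$'s part of column $j'$ of group $l$, and put $\beta_i=\varrho f_i$. For $p\in\{0,1\}^M$, let $P_p$ be the transcript law when $X_i$ is drawn from

$$\mu_0=N(0,I)\ \text{ if }p_i=0,\qquad\mu_1=N(\beta_i,(1-\varrho)I)\ \text{ if }p_i=1.$$

These laws have product form. Averaging $P_{\mathbf 0}$ over the conditioning gives $P^{l,j}$. Averaging $P_{\mathbf 1}$ gives a law $P^{l,\{j,j'\}}$ that is symmetric in $j$ and $j'$.

*One node.* The density $\phi=d\mu_1/d\mu_0$ satisfies

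$$\ln\phi(X)=-\frac{m_0}2\ln(1-\varrho)-\frac{\varrho\|X\|^2-2\langle X,\beta_i\rangle+\|\beta_i\|^2}{2(1-\varrho)}.$$

Over the randomness of $f$, we have $\beta_i\sim N(0,\varrho I)$. Under either $\mu_0$ or $\mu_1$, Gaussian tail bounds give the following, except with probability $10^{-4}/n$ over $f$ and $X$:

$$\|X\|^2=O(m_0\ln n),\qquad\|\beta_i\|^2=O(\varrho m_0\ln n),\qquad|\langle X,\beta_i\rangle|\le\|\beta_i\|^2+O(\|\beta_i\|\sqrt{\ln n}).$$

Now $\varrho m_0\ln^2n=O(M^*\ln^3n/M)$, which is small when $C'$ is large. Outside the exceptional event we thus have $|\phi-1|\le\xi$, where $\xi^2=O(M^*\ln^3n/M)$.

Write $\phi-1=u+v$, where $u=(\phi-1)\mathbf 1\{|\phi-1|\le\xi\}$. Let $\epsilon_i=\mathbb E_{\mu_0}|v|$. Its average over $f$ is at most $2\cdot10^{-4}/n$. Taking expectations under $P_{\mathbf 0}$, we have $P_{e_i}/P_{\mathbf 0}=1+U+V$, where

$$U=\mathbb E[u\mid\Pi]-\mathbb Eu,\qquad V=\mathbb E[v\mid\Pi]-\mathbb Ev.$$

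Pinsker's inequality gives $\mathbb EU^2\le2\xi^2I(X_i;\Pi)$. Also $\mathbb E|V|\le2\epsilon_i$. Since

$$(\sqrt{1+U+V}-1)^2\le\min\{(U+V)^2,|U+V|\}\le4U^2+2|V|,$$

we obtain

$$d(P_{\mathbf 0},P_{e_i})\le8\xi^2I(X_i;\Pi)+4\epsilon_i.\tag{12}$$

*Summation.* The $X_i$ are independent, so $\sum_iI(X_i;\Pi)\le I(a_{j'};\Pi)$. Given $J$, the column $a_{j'}$ is independent of $b$ and the planted columns, and these determine $f$. Conditioning on them can therefore only increase this information.

Given $J$, $b$ and the planted columns, the unplanted columns are independent. Their informations sum to at most $|\Pi|$. Combining Lemma S.1(a), (12) and Lemma S.2, and using $M\le n$, we get

$$\frac1{64}\le\frac{32\,\xi^2\,|\Pi|}{s(n'-1)}+\frac1{128}.$$

Hence $|\Pi|=\Omega(n/\xi^2)=\Omega\big(nM/(M^*\ln^3n)\big)$. ∎
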